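\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}_\nu}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}_n}
\newcommand{\hM}{\hat M}

\title{Minimax optimal depth-based classifiers for convex populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Depth-based nearest-neighbor classifiers are believed to profit from neighborhoods whose shape adapts to the data. We show that such neighborhoods yield faster rates of convergence if one symmetrizes a halfspace depth region rather than the sample. The resulting classifier is affine-invariant, has no tuning parameter, and is consistent whenever both populations have densities. We study its rate in fixed dimension $d\ge2$ for densities $f$ such that $f^{-1/(d+\nu)}$ is convex, with $\nu>0$ fixed. These models cover all log-concave and all Student distributions. Under a margin condition with exponent $\alpha\in[0,1]$ and a large enough constant, we prove that the minimax excess risk is of exact order $n^{-2(1+\alpha)/(d+4+\alpha(d+1))}$, and that our classifier attains it without knowing $\alpha$ or $\nu$. For $\alpha>1$ the minimax rate jumps to $n^{-2/(d+1)}$. Our classifier attains this rate when the posterior probability stays away from $1/2$. For one fixed pair of populations of the latter kind, the Euclidean, standardized and original halfspace depth $k$NN classifiers have excess risk at least of order $n^{-1/d}$, for every choice of $k$ that does not use the labels.

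\medskip\noindent\emph{Keywords:} affine-invariance; convex measures; halfspace depth; Macbeath regions; margin condition; minimax rates; nearest neighbors
\end{abstract}

\section{Introduction}

We consider binary classification from a training sample $(X_i,Y_i)$, $i=1,\dots,n$, of independent copies of $(X,Y)\in\R^d\times\{0,1\}$, where $d\ge2$ throughout. Population $j$ has prior probability $\pi_j\in(0,1)$ and density $f_j$. With $g_j=\pi_jf_j$ and $\eta=g_1/(g_0+g_1)$, the Bayes classifier is $\phi_*=\I[\eta>1/2]$. An empirical classifier $\phi$ is judged by its excess risk
\begin{equation}\label{excess}
\cE(\phi)=P[\phi(X)\ne Y]-P[\phi_*(X)\ne Y]=\E\int|g_1-g_0|\,\I[\phi\ne\phi_*]\,dx ,
\end{equation}
and is consistent if $\cE(\phi)\to0$.

Linear and quadratic discriminant analysis are affine-invariant, but they are designed for normal populations. Classifiers that compare the depths of a point in the two populations, such as those of Ghosh and Chaudhuri \cite{GC} and Li, Cuesta-Albertos and Liu \cite{LCL}, keep the invariance, but their consistency still rests on structural assumptions such as ellipticity. Paindaveine and Van Bever \cite{PV} removed this restriction. They reflect the sample about the point $x$ to be classified and use the depth regions of the enlarged sample as neighborhoods of $x$. The corresponding $k$-nearest-neighbor ($k$NN) classifier is affine-invariant, and it is consistent for almost everywhere continuous densities. Biau et al.\ \cite{BDDK} obtained a similar result with a data-driven metric.

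Consistency does not explain why one should use depth, since $k$NN on standardized data is affine-invariant too. The argument made in \cite{PV}, on the basis of simulations, is that depth-based neighborhoods adapt their shape to the distribution near $x$ without any bandwidth matrix having to be chosen. This paper asks whether such adaptation can improve rates of convergence, and whether it can make them optimal.

The question calls for a nonparametric model that is itself affine-invariant. We take each population to be a convex measure in the sense of Borell \cite{Bo}. This covers normal, Cauchy and all log-concave populations, including uniform distributions on convex bodies. Nothing is assumed about symmetry, moments, differentiability or the relative position of the populations. As usual \cite{MT,Ts}, the difficulty of the problem is measured by the margin condition
\begin{equation}\label{margin}
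P[\,|\eta(X)-1/2|\le t\,]\le At^\alpha\qquad\text{for all }t>0 .
\end{equation}
The case $\alpha=0$ is no restriction, and $\alpha=1$ is the typical case in which $\eta$ crosses $1/2$ transversally. Our main result is that, for $0\le\alpha\le1$ and $A$ large enough, the minimax excess risk is of exact order
\begin{equation}\label{rate}
r_n(\alpha)=n^{-2(1+\alpha)/(d+4+\alpha(d+1))},
\end{equation}
and that a single depth-based classifier attains it for all these $\alpha$. The classifier exchanges the two steps of \cite{PV}: it first computes a depth region of each population and then symmetrizes that region about $x$.

To our knowledge the rate \eqref{rate} is new, also for log-concave populations. Its exponent can be written as
\[
\frac{1+\alpha}{2+\alpha+d/2+\alpha(d-1)/2}.
\]
Without the last term of the denominator, this is the exponent of Audibert and Tsybakov \cite{AT} for twice differentiable $\eta$ when the design density is not bounded from below. Without the term $d/2$, it is the exponent of \cite{MT,Ts} for twice differentiable decision boundaries. For convex populations the two costs add up. The hardest points to classify are neither central nor on the boundary of the support, but lie at an intermediate depth determined by $n$ and $\alpha$.

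The closest earlier results concern density estimation. Up to logarithmic factors, log-concave densities can be estimated at the rate $n^{-2/(d+1)}$ in squared Hellinger distance \cite{KS,KDR} and at the rate $n^{-2/(d+4)}$ in total variation \cite{KDR}. Han \cite{Han} studied the maximum likelihood estimator for heavier-tailed convex measures. Through the usual plug-in inequalities, these two rates give the exponents $2(1+\alpha)/((d+1)(2+\alpha))$ and $2/(d+4)$ for the excess risk. Both are strictly smaller than the exponent in \eqref{rate} when $d\ge3$ and $\alpha>0$. Gao and Wellner \cite{GW} found a related competition between the interior and the boundary in the entropy of convex functions. Nearest-neighbor classifiers in which $k$ depends on $x$ are studied in \cite{CBS,ZL}, but their neighborhoods are balls. We show that, as long as the neighborhoods are roughly spherical and chosen without the labels, no choice of $k$ does better than $n^{-1/d}$ on a simple example.

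Section~\ref{sec2} describes the model and the neighborhoods. Section~\ref{sec3} defines the classifier and states its consistency, its rates and the minimax bounds. Section~\ref{sec4} compares it with other $k$NN classifiers, and Section~\ref{sec5} contains some final comments. All proofs are in the Appendix.

\section{Depth-based neighbors}\label{sec2}

We write $B$ for the closed unit ball of $\R^d$, $|S|$ for the Lebesgue measure of a set $S$, and $u'v$ for the inner product.

\subsection{Halfspace depth and convex populations}

The halfspace depth \cite{Tu} of $x$ with respect to a finite measure $P$ is
\[
D(x,P)=\inf\{P[H]:H\text{ is a closed halfspace containing }x\}.
\]
It is affine-invariant, and its upper level sets at positive levels are convex and compact.

For $\nu>0$, let $\F$ be the class of densities $f$ on $\R^d$ such that $f^{-1/(d+\nu)}$ is convex, with the value $+\infty$ where $f=0$. We call the corresponding populations \emph{convex}. The class $\F$ is closed under affine transformations and under conditioning on convex sets. It contains every log-concave density and every multivariate Student density with at least $\nu$ degrees of freedom.

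In this class, $nD(x,P)$ limits what a sample of size $n$ can tell about $f(x)$. Indeed, if we delete the lightest halfspace containing $x$ and renormalize, we get another member of $\F$. It vanishes at $x$, and its total variation distance from $P$ is only $D(x,P)$. We will see that, conversely, $f(x)$ can be estimated with small relative error as soon as $nD(x,P)$ is large.

\subsection{Symmetrized depth regions}

Consider a sample of size $n$ from one population and put $N=\lfloor n/2\rfloor$. The first $N$ observations form the \emph{pilot sample}, and $D_N$ denotes the depth with respect to their empirical distribution. The next $N$ observations are denoted by $Z_1,\dots,Z_N$. For $x$ with $D_N(x)>0$, define
\begin{equation}\label{Mhat}
\hM(x)=\bigl\{v:\ \min\bigl(D_N(x+v),D_N(x-v)\bigr)\ge D_N(x)/2\bigr\}.
\end{equation}
Thus $x+\hM(x)$ is the intersection of the depth region of order $D_N(x)/2$ with its reflection about $x$. When $\hM(x)$ has nonempty interior, it is the unit ball of a norm $\|\cdot\|_x$. The neighbors of $x$ are the $Z_i$'s, ordered by increasing $\|Z_i-x\|_x$.

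The intersection of a convex body with its reflection about a point is known as a Macbeath region \cite{Ma}. B\'ar\'any and Larman \cite{BL} used these regions to study floating bodies, whose connection with halfspace depth is reviewed in \cite{NSW}. For the uniform distribution on $B$ and a point at distance $s$ from the boundary, the population version of \eqref{Mhat} is a lens with thickness of order $s$ and width of order $\sqrt s$. It follows the boundary and holds far more observations than a ball of radius $s$.

\section{Depth-based $k$NN classifiers}\label{sec3}

\subsection{Definition and basic properties}

Let $\tau_k$ be the $k$th smallest of the $\|Z_i-x\|_x$, with $\tau_k=\infty$ for $k>N$. The corresponding nearest-neighbor density estimate \cite{LQ} is
\[
\tilde f_k(x)=\frac{k}{N\,|\tau_k\hM(x)|}.
\]
Depth also determines how many neighbors may be used. Let $K=K(x)$ be the smallest power of two that is at least $\max\{4,(ND_N(x))^{4/(d+4)}\}$, and put $k_j=2^{-j}K$ for $j=0,\dots,\log_2K$. Let $\tau_*$ be the smallest $\tau$ such that every closed halfspace with $x$ on its boundary contains at least $K$ of the $Z_i$'s in $x+\tau\hM(x)$. If there is no such $\tau$, put $\tau_*=\infty$. We define
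\begin{equation}\label{fhat}
\hat f(x)=\min\Bigl\{\max_j\Bigl(1-\frac{j}{\sqrt{k_j}}\Bigr)\tilde f_{k_j}(x),\ \frac{4K}{N\,|\tau_*\hM(x)|}\Bigr\}.
\end{equation}
We set $\hat f(x)=0$ if $N=0$, if $D_N(x)=0$, if $\hM(x)$ has empty interior, or if $x$ is one of the $Z_i$'s.

The maximum in \eqref{fhat} is a one-sided form of Lepski's method \cite{LMS}. It lets the estimate use fewer neighbors near a kink of the density, where large neighborhoods are biased downwards. The second term is a safeguard. It lowers the estimate when $x$ is not central among its own neighbors, that is, when $x$ has a low local depth in the spirit of \cite{PV13}.

Let $n_j$ be the number of training observations from Population $j$, and let $\hat f_j$ be the estimate \eqref{fhat} computed from them. The proposed classifier is
\[
\hat\phi(x)=\I[\,n_1\hat f_1(x)>n_0\hat f_0(x)\,].
\]
An affine transformation of $x$ and of the data leaves all depths and all the $\tau$'s unchanged, and multiplies all volumes by the same factor. Hence $\hat\phi$ is affine-invariant. It involves no tuning parameter. The results below hold however ties are broken. In particular, points outside both pilot convex hulls may be handed to the classifier of \cite{PV}.

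\subsection{Consistency and rates of convergence}

Consistency requires neither convexity nor continuity.

\begin{theorem}\label{cons}
For arbitrary densities $f_0$ and $f_1$, $\cE(\hat\phi)\to0$ as $n\to\infty$.
\end{theorem}

The rates follow from an inequality that controls the relative errors of every size at once.

\begin{theorem}\label{master}
There is a constant $C=C(d,\nu)$ such that, for all $f\in\F$, $n\ge1$ and $\delta\in(0,1]$,
\[
\E\int|\hat f-f|\,\I\bigl[\,|\hat f-f|>\delta f\,\bigr]\,dx\le C\,n^{-2/(d+1)}\delta^{-3/(d+1)} .
\]
\end{theorem}

The bound has a simple interpretation. At most points $x$, the relative error is of order at most $(nD(x,P))^{-2/(d+4)}$. It therefore exceeds $\delta$ mainly where the depth is below $p=n^{-1}\delta^{-(d+4)/2}$. This set has probability $O(p^{2/(d+1)})$, and the right-hand side equals $C\delta p^{2/(d+1)}$.

Let $\cP_\nu(\alpha,A)$ be the class of distributions of $(X,Y)$ with $f_0,f_1\in\F$ and arbitrary priors that satisfy \eqref{margin}. For $\gamma\in(0,1/2)$, define $\cP_\nu(\infty,\gamma)$ in the same way, with \eqref{margin} replaced by $|\eta(X)-1/2|\ge\gamma$ almost surely.

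\begin{theorem}\label{upper}
Let $\nu>0$, $0\le\alpha<\infty$, $A\ge1$ and $\gamma\in(0,1/2)$. For all $n\ge1$,
\[
\sup_{\cP_\nu(\alpha,A)}\cE(\hat\phi)\le C\,r_n(\alpha)
\qquad\text{and}\qquad
\sup_{\cP_\nu(\infty,\gamma)}\cE(\hat\phi)\le C\,n^{-2/(d+1)},
\]
where $C$ depends only on $d$ and on the parameters of the class.
\end{theorem}

\subsection{Minimax optimality}

We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants for large $n$. The infima below are over all classifiers, affine-invariant or not.

\begin{theorem}\label{minimax}
Let $\nu>0$, $0\le\alpha<\infty$ and $\gamma\in(0,1/2)$. There is $A_0=A_0(d,\alpha)$ such that, for $A\ge A_0$,
\[
\inf_\phi\sup_{\cP_\nu(\alpha,A)}\cE(\phi)\asymp
\begin{cases}r_n(\alpha)&\text{if }\alpha\le1,\\ n^{-2/(d+1)}&\text{if }\alpha>1,\end{cases}
\qquad\text{and}\qquad
\inf_\phi\sup_{\cP_\nu(\infty,\gamma)}\cE(\phi)\asymp n^{-2/(d+1)}.
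\]
The same holds if both populations are required to be log-concave.
\end{theorem}

So $\hat\phi$ is rate-optimal simultaneously for all $\nu>0$ and all $\alpha\in[0,1]\cup\{\infty\}$. For $\alpha=1$ the rate is $n^{-4/(2d+5)}$. The range $1<\alpha<\infty$ is degenerate, because \eqref{margin} then prevents $\eta$ from crossing $1/2$ where the populations overlap. The optimal rule that we give for this range relies on that fact and is inconsistent in general. We do not claim that $\hat\phi$ is optimal there.

\section{Comparison with other $k$NN classifiers}\label{sec4}

For $\gamma\in(0,1/4]$, let $Q_\gamma$ be the following distribution of $(X,Y)$. Population 0 is uniform on $2B$, Population 1 is uniform on $B$, and the priors are such that $\eta=1/2+\gamma$ on $B$. By Theorem~\ref{upper}, $\cE(\hat\phi)=O(n^{-2/(d+1)})$ under $Q_\gamma$.

Now consider a classifier that takes a majority vote among the observations in a set $\mathcal N(x)$. This set must contain at least one observation. It may depend in any way on $x,X_1,\dots,X_n$, but not on the labels. We call the classifier \emph{$\Lambda$-round} if, for all large $n$ and every $x\in B$, with probability at least $3/4$ there is an $r>0$ such that $x+rB\subset\mathcal N(x)\subset x+\Lambda rB$.

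\begin{theorem}\label{round}
{\rm(i)} For every $\Lambda\ge1$ there is $\gamma_0=\gamma_0(d,\Lambda)>0$ such that, if $\gamma\le\gamma_0$, every classifier $\phi$ that is $\Lambda$-round under $Q_\gamma$ satisfies $\liminf_n n^{1/d}\cE(\phi)>0$ under $Q_\gamma$.

{\rm(ii)} There is $\Lambda=\Lambda(d)$ such that the following classifiers are $\Lambda$-round under every $Q_\gamma$, for any choice $k=k(x,X_1,\dots,X_n)$: Euclidean $k$NN, $k$NN after standardization by the sample covariance matrix, and the $k$NN classifiers of {\rm\cite{PV}} based on halfspace depth or on the moment-based Mahalanobis depth.
\end{theorem}

The exponent of $\hat\phi$ on this example is therefore larger by a factor of at least $2d/(d+1)$, and varying $k$ with $x$ does not close the gap.

\section{Final comments}\label{sec5}

Density estimation with depth-based neighborhoods was suggested in \cite{PV}, and Theorem~\ref{master} also applies to that problem. Taking $\delta=n^{-2/(d+4)}$ gives $\E\int|\hat f-f|\le Cn^{-2/(d+4)}$ over $\F$. Integrating over $\delta\in(0,1)$ gives $\E\int(\hat f^{1/2}-f^{1/2})^2\le Cn^{-2/(d+1)}$ for $d\ge3$. These bounds use the two ends of the range $n^{-2/(d+4)}\le\delta\le1$, whereas classification under a margin condition needs the values in between.

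Our results concern rates in fixed dimension. We have not tracked how the constants depend on $d$, and we make no claim about small samples. The sample is split only to make the shape of a neighborhood independent of the points counted in it. For multimodal populations Theorem~\ref{cons} applies, but the rates do not, since the depth of a whole population need not detect the edges of its components.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

In Lemmas~\ref{norm}--\ref{second}, $f\in\F$ is the density of $P$. We put $a=d+\nu$, $V=f^{-1/a}$ and $D=D(\cdot,P)$. Let $\Omega$ be the interior of the convex set $\{f>0\}$, so that $P[\Omega]=1$. Unless stated otherwise, positive constants $c,C,\dots$ depend only on $d$ and $\nu$, and $\asymp$ denotes equality up to such constants. For sets, $S\asymp S'$ means $cS\subset S'\subset CS$.

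For $x\in\Omega$, let
\[
L(x)=\{v:\max(V(x+v),V(x-v))\le2V(x)\}.
\]
This is a symmetric convex neighborhood of $0$. It has finite volume, because $f\ge2^{-a}f(x)$ on $x+L(x)$, and so it is bounded. By John's theorem there is an invertible matrix $T_x$ with $T_xB\subset L(x)\subset2\sqrt d\,T_xB$. Put
\[
V_x(y)=V(x+T_xy)/V(x),\qquad \kappa_x=f(x)\,|\det T_x|,
\]
and let $\mu_x$ be the measure with density $V_x^{-a}$. Then $P[x+T_xS]=\kappa_x\mu_x[S]$ for every Borel set $S$.

\begin{lemma}\label{norm}
There is a constant $c_0>0$ such that the following hold for every $x\in\Omega$.
\begin{enumerate}
\item[\rm(i)] $|V_x(y)-1|\le\|y\|$ for $y\in B$.
\item[\rm(ii)] There is a vector $w$ with $\|w\|\le2$ such that $V_x(y)\ge\frac12+w'y+2c_0\|y\|$ for all $y$.
\item[\rm(iii)] For $R\ge0$, the set $S_R=\{y:w'y+c_0\|y\|\ge R\}$ satisfies $\mu_x[S_R]\le C(1+R)^{-\nu}$.
\item[\rm(iv)] $D(0,\mu_x)\asymp1$. Equivalently, $D(x)\asymp\kappa_x\asymp f(x)|L(x)|$.
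\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $V_x(0)=1$ and $V_x\le2$ on $B$. Convexity gives $V_x(y)\le1+\|y\|$ and then $V_x(y)\ge2-V_x(-y)\ge1-\|y\|$.

(ii) Let $\rho$ be the gauge of the convex set $G=\{V_x\le2\}\supset B$. It is the support function of the polar body $G^\circ$. Since $G\cap(-G)\subset2\sqrt d\,B$, we have $\rho(u)+\rho(-u)\ge1/(2\sqrt d)$ for every unit vector $u$. So $G^\circ$ has width at least $1/(2\sqrt d)$ in every direction. By John's theorem it contains a ball $z+rB$ with $r=r(d)>0$, and therefore $\rho(y)\ge z'y+r\|y\|$.

If $1<s<\rho(y)$, then $2<V_x(y/s)\le1+V_x(y)/s$, so that $V_x(y)>s$. As $V_x\ge0$, it follows that $V_x\ge\rho-1$ everywhere. Also $V_x(y)\ge1+q'y$, where $q$ is a subgradient at $0$. Averaging the two bounds gives
\[
V_x(y)\ge\tfrac34(1+q'y)+\tfrac14(z'y+r\|y\|-1).
\]
This is the claim with $w=(3q+z)/4$ and $c_0=r/8$. The bound on $\|w\|$ follows from $V_x\le2$ on $B$.

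(iii) On $S_R$ we have $V_x(y)\ge\frac12+R+c_0\|y\|$. Raise this to the power $-a$ and integrate, using $a=d+\nu$.

(iv) The set $S_0$ contains a halfspace through $0$, which gives the upper bound. Every halfspace containing $0$ has $\mu_x$-measure at least $2^{-a}|B|/2$.
\end{proof}

The next lemma shows that the pilot sample recovers the shape $L(x)$ as soon as $ND(x)$ exceeds a constant. The absence of a factor $\log n$ in this requirement is what gives exact rates.

\begin{lemma}\label{pilot}
Let $x\in\Omega$ and $m=ND(x)$. With probability at least $1-Ce^{-cm}$, we have $0.6\,D(x)\le D_N(x)\le1.2\,D(x)$ and $\hM(x)\asymp L(x)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_x$ and $p=D(0,\mu)$, so that $c\le p\le C_1$ by Lemma~\ref{norm}(iv). We first find constants $\theta\in(0,1)$ and $R_2$ such that the measure $\mu'\le\mu$ with density $\min(V_x^{-a},\theta^{-a})\,\I[\|y\|\le R_2]$ satisfies
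\begin{equation}\label{trunc}
\mu'[H]\ge0.9\,p\qquad\text{for every closed halfspace $H$ with $0$ on its boundary.}
\end{equation}
We choose $R_1\ge2$, then $R_2\ge R_1$, and then $\theta$.

Suppose that $H$ contains a point $y$ with $\|y\|=R_1$ and $V_x(y)\le2$. Then $V_x\le2$ on the convex hull of $y$ and $B\cap H$, whose volume is at least $cR_1$. For $R_1$ large, this gives $\mu'[H]\ge C_1$.

Otherwise, convexity gives $V_x(y)\ge\|y\|/R_1$ on $H\setminus R_1B$, so that $\mu[H\setminus R_2B]\le0.1\,p$ for $R_2$ large. If $V_x\ge\theta$ on $H\cap R_2B$, then $\mu'[H]=\mu[H\cap R_2B]\ge0.9\,p$. If instead $V_x(y_0)<\theta$ for some $y_0\in H\cap R_2B$, then $V_x\le3\theta$ on the subset $(1-\theta)y_0+\theta(B\cap H)$ of $H\cap R_2B$. In that case $\mu'[H]\ge c\,\theta^{d-a}\ge C_1$ for $\theta$ small. This proves \eqref{trunc}.

Since $\mu'$ has bounded density and bounded support, there is a constant $\varepsilon>0$ such that $\mu'[u'y\ge2\varepsilon]\ge0.8\,p$ for every unit vector $u$. Partition $\R^d$ into cubes of diameter $\varepsilon$, and let $G_1,\dots,G_J$ be those that meet $R_2B$. Choose a halfspace $H_0\ni0$ with $\mu[H_0]\le1.1\,p$, and a constant $R>0$ with $\mu[S_R]\le0.1\,p$.

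Let $\mu_N[S]$ be the number of pilot observations in $x+T_xS$, divided by $N\kappa_x\asymp m$. The number $J$ is a constant, so by Chernoff bounds the event
\[
\mu_N[H_0]\le1.2\,p,\qquad\mu_N[S_R]\le0.2\,p,\qquad\mu_N[G_i]\ge\mu'[G_i]-0.2\,p/J\quad(i\le J)
\]
has probability at least $1-Ce^{-cm}$. Assume that it occurs.

A halfspace that meets $\varepsilon B$ contains $\{u'y\ge\varepsilon\}$ for some unit vector $u$, and hence all cubes that meet $\{u'y\ge2\varepsilon\}$. Its $\mu_N$-measure is therefore at least $0.6\,p$. So $D(\cdot,\mu_N)\ge0.6\,p$ on $\varepsilon B$, while $D(0,\mu_N)\le1.2\,p$. This gives the bounds on $D_N(x)$ and the inclusion $\varepsilon T_xB\subset\hM(x)$.

Finally, let $\|v\|\ge R/c_0$, with the sign of $v$ chosen so that $w'v\ge0$. Put $u=w+c_0v/\|v\|$. The halfspace $\{y:u'y\ge u'v\}$ lies in $S_R$, because $w'y+c_0\|y\|\ge u'y\ge u'v\ge R$ on it. Hence $D(v,\mu_N)\le0.2\,p<D(0,\mu_N)/2$, and $\hM(x)\subset(R/c_0)T_xB$.
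\end{proof}

We use the following known bound on the wet part of a convex body (\cite{BL}; see also \cite{Ba}). If $U$ is the uniform distribution on a convex body in $\R^d$, then
\begin{equation}\label{BLbound}
U[\{x:D(x,U)\le p\}]\le C_d\,p^{2/(d+1)}\qquad\text{for all }p>0 .
\end{equation}

\begin{lemma}\label{wet}
For all $p>0$, $P[\{x:D(x)\le p\}]\le Cp^{2/(d+1)}$.
\end{lemma}

\begin{proof}
First, $v_*=\inf V$ is positive. Indeed, suppose that $V\le b$ on a ball $B_0$ and that $V(y_0)\le\theta\le1$. Then $V\le(1+b)\theta$ on $(1-\theta)y_0+\theta B_0$. Hence $1\ge(1+b)^{-a}|B_0|\,\theta^{-\nu}$, which bounds $\theta$ from below.

Put $G_j=\{V\le2^jv_*\}$ for $j\ge1$, and $G_0=\emptyset$. Choose $y_0$ with $V(y_0)\le3v_*/2$. By convexity, $y_0+2^{-j-1}(G_j-y_0)\subset G_1$. So the sets $G_j$, $j\ge1$, are convex with finite positive volume, and
\[
w_j:=(2^jv_*)^{-a}|G_j|\le C2^{-j\nu}w_1\le C2^{-j\nu}.
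\]
Let $U_j$ be uniform on $G_j$. Then $P\ge w_jU_j$, so that $D\ge w_jD(\cdot,U_j)$. Also $P\le2^aw_jU_j$ on $G_j\setminus G_{j-1}$. By \eqref{BLbound}, the probability in question is at most $C\sum_jw_j(p/w_j)^{2/(d+1)}$. This is at most $Cp^{2/(d+1)}$ because $2/(d+1)<1$.
\end{proof}

The bias of a symmetric neighborhood is governed by
\[
\omega_x(t)=\sup_{v\in tL(x)}\frac{V(x+v)+V(x-v)-2V(x)}{V(x)},\qquad0<t\le1 .
\]
This is nondecreasing in $t$, and $0\le\omega_x(t)\le2t$ by convexity. The order $t$ is attained at kinks, but on average $\omega_x(t)$ is of order $t^2$.

\begin{lemma}\label{second}
{\rm(i)} If $x\in\Omega$, $t\le1/2$ and $v\in tL(x)$, then $|f(x+v)/f(x)-1|\le Ct$ and
\[
-\frac a2\,\omega_x(t)\le\frac{f(x+v)+f(x-v)}{2f(x)}-1\le Ct^2 .
\]
{\rm(ii)} For $t\le1$ and $p>0$, $\int_{\Omega\cap\{D\le p\}}\omega_x(t)f(x)\,dx\le Ct^2p^{2/(d+1)}$.
\end{lemma}

\begin{proof}
(i) Put $e_\pm=V(x\pm v)/V(x)-1$. As in Lemma~\ref{norm}(i), $|e_\pm|\le t$. Also $0\le e_++e_-\le\omega_x(t)$. Now use $1-ae\le(1+e)^{-a}\le1-ae+Ce^2$, valid for $|e|\le1/2$.

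(ii) By Lemma~\ref{wet} we may assume that $t$ is smaller than a constant. Put $c_1=1/(8\sqrt d)$. We claim that
\begin{equation}\label{engulf}
L(x)\asymp L(z),\quad f(x)\asymp f(z),\quad D(x)\asymp D(z)\qquad\text{if }z\in\Omega\text{ and }x\in z+c_1L(z).
\end{equation}
Write $x=z+T_zy$ with $\|y\|\le1/4$. Then $3/4\le V_z(y)\le5/4$, so that $f(x)\asymp f(z)$. Since $V_z\le3/2$ on $B/2$, we have $T_zB/4\subset L(x)$. Conversely, if $T_zv\in L(x)$, then Lemma~\ref{norm}(ii) gives
\[
5\ge V_z(y+v)+V_z(y-v)\ge1+2w'y+4c_0\|v\|\ge4c_0\|v\| .
\]
So $L(x)\asymp L(z)$, and Lemma~\ref{norm}(iv) completes the proof of \eqref{engulf}.

Let $\Delta_vF(y)=F(y+v)+F(y-v)-2F(y)$. The map $v\mapsto\Delta_vV_z(y)$ is convex and nonnegative. By \eqref{engulf}, $\omega_x(t)\le C\sum_v\Delta_vV_z(y)$, where $v$ runs over the vertices of a cube $[-Ct,Ct]^d\subset B/2$. Fix a smooth function $\chi\ge0$ that equals $1$ on $B/4$ and is supported in $B/2$. Since $0\le V_z\le2$ on $B$,
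\[
\int_{B/4}\Delta_vV_z\le\int\chi\,\Delta_vV_z=\int V_z\,\Delta_v\chi\le C\|v\|^2 .
\]
It follows that $\int_{z+c_1L(z)}\omega_x(t)\,dx\le Ct^2|L(z)|$.

By \eqref{engulf} there is a constant $c_2\le c_1$ such that $z\in x+c_2L(x)$ implies $x\in z+c_1L(z)$. Insert the factor $1=|c_2L(x)|^{-1}\int\I[z\in x+c_2L(x)]\,dz$ into the integral in (ii). By Fubini's theorem and \eqref{engulf}, that integral is at most
\[
C\int_{\Omega\cap\{D\le Cp\}}\frac{f(z)}{|L(z)|}\int_{z+c_1L(z)}\omega_x(t)\,dx\,dz\le Ct^2P[D\le Cp].
\]
Lemma~\ref{wet} finishes the proof.
\end{proof}

The next two lemmas concern the second half of the sample. They are conditional on the pilot sample, so that $M=\hM(x)$ is a fixed symmetric convex body and $K$ is a fixed integer.

\begin{lemma}\label{stage}
Let $f$ be any density with $f(x)>0$. Put $F(\tau)=P[x+\tau M]/(f(x)|\tau M|)$, and define $s_k$ by $Nf(x)|s_kM|=4k$. Let $\delta\in(0,1]$, let $k$ be one of the $k_j$'s, and assume that
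\begin{enumerate}
\item[\rm(a)] $\int_{x+s_KM}|f-f(x)|\le f(x)|s_KM|/20$;
\item[\rm(b)] $F(\tau)\le1+\delta/4$ for $\tau\le s_K$;
\item[\rm(c)] $F(\tau)\ge1-\delta/4$ for $\tau\le s_k$;
\item[\rm(d)] $k^{-1/2}\log_2(K/k)\le\delta/4$.
\end{enumerate}
Then $P[\,|\hat f(x)/f(x)-1|>\delta\,]\le C(d,r)\,(k\delta^2)^{-r}$ for every $r>0$.
\end{lemma}

\begin{proof}
By (a), the number of $Z_i$'s in $x+s_KM$ is binomial with mean at least $3.8K$. In particular $K<N$, and this number is at least $3K$ with probability at least $1-e^{-cK}$. Given the number, these points are independent. By (a) and the symmetry of $M$, their distribution gives mass at least $0.45/1.05>0.42$ to every halfspace through $x$. By the Vapnik--Chervonenkis inequality \cite[Chapter 12]{DGL}, all such halfspaces contain at least a third of the points, except with probability $Ce^{-cK}$. So the event $E_1=\{\tau_*\le s_K\}$ has probability at least $1-Ce^{-cK}$. On $E_1$, the second term in \eqref{fhat} is at least $f(x)$, and $\tau_{k_j}\le\tau_*\le s_K$ for all $j$.

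The variables $U_i=P[x+\tau_iM]$ are the order statistics of $N$ independent uniform variables, and
\[
\tilde f_i(x)/f(x)=F(\tau_i)\,i/(NU_i).
\]
By a Chernoff bound, $E_2=\{NU_k\le k/(1-\delta/4)\}$ has probability at least $1-e^{-k\delta^2/32}$. On $E_2$ we have $NU_k<3k\le NP[x+s_kM]$, and hence $\tau_k<s_k$. By (c) and (d), the maximum in \eqref{fhat} is then at least $(1-\delta/4)^3f(x)\ge(1-\delta)f(x)$.

For each $j$ with $j<\sqrt{k_j}$, put $\theta_j=(1-j/\sqrt{k_j})/(1+\delta/2)$. The other terms of the maximum are nonpositive. Let $E_3$ be the event that $NU_{k_j}\ge\theta_jk_j$ for all these $j$. On $E_1\cap E_3$, (b) bounds the maximum by $(1+\delta/2)(1+\delta/4)f(x)\le(1+\delta)f(x)$. A Chernoff bound gives $P[NU_i<\theta i]\le e^{-i(1-\theta)^2/2}$ for $0<\theta<1$. Since $1-\theta_j\ge(\delta+2j/\sqrt{k_j})/3$,
\[
P[E_3^c]\le\sum_{j\ge0}e^{-(2^{-j}K\delta^2+4j^2)/18}\le C(r)(K\delta^2)^{-r}\sum_{j\ge0}2^{jr}e^{-2j^2/9}.
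\]
On $E_1\cap E_2\cap E_3$ the relative error is at most $\delta$. The result follows since $K\ge k$.
\end{proof}

\begin{lemma}\label{moment}
If $f\in\F$ and $x\in\Omega$, then $\E[\hat f(x)^2]\le11f(x)^2$, whatever the pilot sample.
\end{lemma}

\begin{proof}
We may assume that $K\le N$, since otherwise $\hat f(x)=0$. A subgradient of $V$ at $x$ gives a closed halfspace $H$, with $x$ on its boundary, on which $f\le f(x)$. For $Z_i\in H$, put $W_i=P[H\cap(x+\|Z_i-x\|_xM)]$. For $Z_i\notin H$, draw $W_i$ uniformly from $[P[H],1]$. The $W_i$'s are independent and uniform on $[0,1]$. If $\tau_*<\infty$, the set $H\cap(x+\tau_*M)$ contains at least $K$ of the $Z_i$'s, so that $W_{(K)}\le f(x)|\tau_*M|/2$. In all cases, therefore, $\hat f(x)/f(x)\le2K/(NW_{(K)})$. Finally, $\E[W_{(K)}^{-2}]\le N^2/((K-1)(K-2))$ and $K\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cons}]
By \eqref{excess}, dominated convergence and the fact that $n_j/n\to\pi_j$, it is enough to show that $\hat f(x)\to f(x)$ in probability at every Lebesgue point $x$ of an arbitrary density $f$.

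If $D(x)=0$, then by absolute continuity some halfspace through $x$ has probability zero. So $f(x)=0$, and $\hat f(x)=0$ almost surely.

Let $D(x)>0$. The function $D$ is continuous and vanishes at infinity, and $\sup|D_N-D|\to0$ almost surely by the Glivenko--Cantelli theorem for halfspaces. Hence there are $r_1,r_2>0$ such that, almost surely, $r_1B\subset\hM(x)\subset r_2B$ for large $N$. Also $K\to\infty$ and $K/N\to0$.

If $f(x)>0$, then $s_K\to0$. Since $x$ is a Lebesgue point, the assumptions of Lemma~\ref{stage} eventually hold with $k=K$, for any fixed $\delta$.

If $f(x)=0$, we use $\hat f(x)\le4\tilde f_K(x)$. On $\{\tau_K>\theta\}$ we have $\tilde f_K(x)\le K/(N|\theta r_1B|)\to0$. On $\{\tau_K\le\theta\}$, $\tilde f_K(x)$ is the product of $K/(NU_K)$ and the average of $f$ over $x+\tau_K\hM(x)$. The first factor tends to $1$ in probability, and the second is arbitrarily small for small $\theta$.
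\end{proof}

\begin{proof}[Proof of Theorem~\ref{master}]
We may assume that $n\ge2$. Almost surely, $\hat f$ vanishes outside $\Omega$. For $x\in\Omega$, put
\[
e(x)=\Bigl|\frac{\hat f(x)}{f(x)}-1\Bigr|,\qquad m=ND(x),\qquad\lambda=m\,\delta^{(d+4)/2},\qquad t=\delta^{1/2}\lambda^{-(1-\varepsilon)/d},
\]
where $\varepsilon=1/(2d+2)$. We claim that, for a large constant $\lambda_0\ge1$,
\begin{equation}\label{point}
P[e(x)>\delta]\le C\lambda^{-2}\qquad\text{if }\lambda\ge\lambda_0\text{ and }\omega_x(t)\le\delta/(2a).
\end{equation}
Since $m\ge\lambda$, we may condition on a pilot sample for which the conclusion of Lemma~\ref{pilot} holds. Then $Nf(x)|\hM(x)|\asymp m$ by Lemma~\ref{norm}(iv), and therefore
\[
s_k\hM(x)\subset C(k/m)^{1/d}L(x)\quad\text{for all }k,\qquad K\asymp m^{4/(d+4)}=\lambda^{4/(d+4)}\delta^{-2}.
\]
In particular, $s_K\hM(x)\subset C\delta^{1/2}\lambda^{-1/(d+4)}L(x)$. By Lemma~\ref{second}(i), assumptions (a) and (b) of Lemma~\ref{stage} hold if $\lambda_0$ is large.

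Let $k$ be the largest power of two not exceeding $c_3\lambda^\varepsilon\delta^{-2}=c_3mt^d$. Here $c_3$ is a constant small enough that $s_k\hM(x)\subset tL(x)$. For $\lambda_0$ large we have $t\le1/2$, and $1\le k\le K$ because $\varepsilon<4/(d+4)$. Assumption (c) follows from Lemma~\ref{second}(i) and the bound on $\omega_x(t)$. Assumption (d) holds for $\lambda_0$ large because $k^{-1/2}\log_2(K/k)\le C\delta\lambda^{-\varepsilon/2}\log\lambda$. As $k\delta^2\asymp\lambda^\varepsilon$, Lemma~\ref{stage} with $r=2/\varepsilon$ proves \eqref{point}.

Now put $p=N^{-1}\delta^{-(d+4)/2}$, so that $\lambda=D(x)/p$. By Lemma~\ref{wet}, the set $\{\lambda<\lambda_0\}$ has probability at most $Cp^{2/(d+1)}$. For $l\ge0$, the layer $\{2^l\lambda_0\le\lambda<2^{l+1}\lambda_0\}$ has probability at most $C(2^lp)^{2/(d+1)}$, and on it $t^2\le\delta\,2^{-2l(1-\varepsilon)/d}$. By Markov's inequality and Lemma~\ref{second}(ii), the part of the layer where $\omega_x(t)>\delta/(2a)$ has probability at most $C2^{-2l(1-\varepsilon)/d}(2^lp)^{2/(d+1)}$. Hence
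\begin{equation}\label{tail}
\begin{split}
\int P[e(x)>\delta]f(x)\,dx&\le Cp^{2/(d+1)}\Bigl(1+\sum_{l\ge0}2^{2l/(d+1)}\bigl(2^{-2l}+2^{-2l(1-\varepsilon)/d}\bigr)\Bigr)\\
&\le Cn^{-2/(d+1)}\delta^{-(d+4)/(d+1)}.
\end{split}
\end{equation}
The series converges because $2(1-\varepsilon)/d-2/(d+1)=1/(d(d+1))>0$.

When $\delta=1$, the condition on $\omega_x(t)$ in \eqref{point} is automatic for large $\lambda$, since $\omega_x(t)\le2t$. So $P[e(x)>1]\le C\min(1,m^{-2})$ for every $x\in\Omega$. By Lemma~\ref{moment} and the Cauchy--Schwarz inequality, $\E[e(x)\I[e(x)>1]]\le C\min(1,m^{-1})$. By Lemma~\ref{wet} applied to dyadic layers, the integral of this bound against $f$ is at most $Cn^{-2/(d+1)}$. Finally,
\[
e\,\I[e>\delta]\le e\,\I[e>1]+\sum_{j\ge0:\,2^j\delta\le1}2^{j+1}\delta\,\I[e>2^j\delta].
\]
Applying \eqref{tail} to each term of the sum gives a geometric series bounded by $Cn^{-2/(d+1)}\delta^{-3/(d+1)}$.
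\end{proof}

In the remaining proofs, constants may also depend on the parameters of the class.

\begin{proof}[Proof of Theorem~\ref{upper}]
Put $\hat\pi_j=n_j/n$ and $\hat g_j=\hat\pi_j\hat f_j$, and let $\delta\in(0,1]$. Suppose that $\hat\phi(x)\ne\phi_*(x)$ and $|\eta(x)-1/2|>\delta$. Then $|\hat g_0-g_0|+|\hat g_1-g_1|\ge|g_1-g_0|$ at $x$, so that $|\hat g_j-g_j|\ge|g_1-g_0|/2>\delta g_j$ for some $j$. Hence
\[
\cE(\hat\phi)\le2\delta\,P[\,|\eta(X)-1/2|\le\delta\,]+2\E[I_0]+2\E[I_1],\qquad I_j=\int|\hat g_j-g_j|\,\I[\,|\hat g_j-g_j|>\delta g_j\,].
\]
Condition on the labels. Suppose first that $|\hat\pi_j-\pi_j|\le\delta\pi_j/3$. Then $|\hat g_j-g_j|>\delta g_j$ implies
\[
\hat\pi_j|\hat f_j-f_j|\ge\tfrac23|\hat g_j-g_j|>\tfrac\delta2\,\hat\pi_jf_j .
\]
By Theorem~\ref{master}, the conditional mean of $I_j$ is at most $C\hat\pi_jn_j^{-2/(d+1)}\delta^{-3/(d+1)}\le Cn^{-2/(d+1)}\delta^{-3/(d+1)}$.

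If $|\hat\pi_j-\pi_j|>\delta\pi_j/3$, Lemma~\ref{moment} bounds the conditional mean by $4\hat\pi_j+\pi_j\le C(\hat\pi_j-\pi_j)^2/(\delta^2\pi_j)$. The expectation of the last quantity is at most $C/(n\delta^2)$. Altogether,
\[
\cE(\hat\phi)\le2\delta\,P[\,|\eta(X)-1/2|\le\delta\,]+Cn^{-2/(d+1)}\delta^{-3/(d+1)}+C/(n\delta^2).
\]
Under \eqref{margin}, take $\delta=n^{-2/(d+4+\alpha(d+1))}$. The first two terms are at most $C\delta^{1+\alpha}=Cr_n(\alpha)$. So is the third, because $2(3+\alpha)\le d+4+\alpha(d+1)$. For $\cP_\nu(\infty,\gamma)$, take $\delta=\gamma/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
The lower bounds use Assouad's argument in the following form. Let $P_\sigma$, $\sigma\in\{-1,1\}^J$, be distributions of $(X,Y)$. Let $S_1,\dots,S_J$ be disjoint sets such that $\sigma_i(g_1-g_0)\ge\rho>0$ on $S_i$ under $P_\sigma$. Assume that changing one coordinate of $\sigma$ changes $P_\sigma$ by at most $C/n$ in squared Hellinger distance. For large $n$, the two error probabilities of any test between two such neighbors then sum to at least $c$. For $x\in S_i$, the decision $\phi(x)$ is such a test. Averaging \eqref{excess} over $\sigma$ gives
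\begin{equation}\label{assouad}
\max_\sigma\cE(\phi)\ge c\rho\sum_i|S_i| .
\end{equation}

\emph{Lower bound for $\alpha\le1$.} We make the log-likelihood ratio oscillate in a thin shell. Put
\[
h=n^{-1/(d+4+\alpha(d+1))},\qquad s=h^{2\alpha}/4,\qquad\zeta(x)=(\|x\|^2-1)/s .
\]
Both populations are supported on the ball $\{\zeta\le1\}$. Write $x=(x_1,y)$ with $y\in\R^{d-1}$. On $\{x_1>0,\ \|y\|\le1/2,\ 0\le\zeta\le1\}$, the pair $(\zeta,y)$ is a coordinate system with $dx\asymp s\,d\zeta\,dy$.

Fix a smooth $\beta:\R^d\to[0,1]$ that is supported in $(-1/4,1/4)^d$ and equals $1$ on $[-1/8,1/8]^d$. Let $(\zeta_i,y_i)$, $i\le J$, enumerate the pairs with $\zeta_i\in h\mathbb Z\cap[h,1-h]$, $y_i\in h\sqrt s\,\mathbb Z^{d-1}$ and $\|y_i\|\le1/4$. Define
\[
b_i(x)=\beta\Bigl(\frac{\zeta-\zeta_i}{h},\frac{y-y_i}{h\sqrt s}\Bigr)\I[x_1>0].
\]
For large $n$, these smooth functions are supported in the disjoint cells
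\[
\{x_1>0,\ |\zeta-\zeta_i|<h/4,\ \|y-y_i\|_\infty<h\sqrt s/4\}.
\]
Each cell has volume of order $h^ds^{(d+1)/2}$, and their total volume is of order $s$.

Let $\Psi(z)=0$ for $z\le0$, and $\Psi(z)=z+z^2-(h/\pi)^2\sin(\pi z/h)$ for $z>0$. For a small constant $c_4$, put
\[
\ell_0=-(\zeta+1)_+-\zeta_+^2,\qquad\ell_1=-1-\Psi(\zeta)+c_4h^2\sum_i\sigma_ib_i .
\]
Let $P_\sigma$ be given by $g_j\propto e^{\ell_j}\I[\zeta\le1]$, with one normalizing constant for both $j$. Then $g_0\asymp g_1\asymp1$ on the support.

Both populations are log-concave. For $\ell_0$ this holds because $-\ell_0$ is a convex nondecreasing function of the convex function $\zeta$. For $z>0$, the first derivative of $\Psi$ is at least $1/2$ and the second is at least $1$. So $\Psi(\zeta)$ is convex, and on $\{0<\zeta<1\}$ its second derivative in the direction $v$ is at least $(v'\nabla\zeta)^2+\|v\|^2/s$. By the chain rule, the second derivative of $h^2b_i$ is at most $C$ times the same quantity in absolute value. Hence $\ell_1$ is concave if $c_4$ is small.

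Next we check \eqref{margin}. We have $|\eta-1/2|\asymp|\psi|$, where
\[
\psi=\ell_1-\ell_0=\begin{cases}-1&\text{if }\zeta\le-1,\\ \zeta&\text{if }-1\le\zeta\le0,\\ (h/\pi)^2\sin(\pi\zeta/h)+c_4h^2\sum_i\sigma_ib_i&\text{if }0\le\zeta\le1.\end{cases}
\]
Let $t<1$. The set $\{\zeta\le0,\ |\psi|\le t\}$ has volume at most $Cst$. The part of $\{\zeta\ge0,\ |\psi|\le t\}$ outside the cells has volume at most $Cs\min(1,t/h^2)$, since only the sine term is present there. Inside each cell, $|\partial\psi/\partial\zeta|\ge(h/\pi)\cos(\pi/4)-Cc_4h\ge ch$ for $c_4$ small. So $\{|\psi|\le t\}$ fills a fraction at most $C\min(1,t/h^2)$ of the cell. As $\alpha\le1$, we have $s\min(1,t/h^2)\le s(t/h^2)^\alpha\le t^\alpha$. Thus \eqref{margin} holds with a constant depending only on $d$.

Let $S_i$ be the part of the $i$th cell where $|\zeta-\zeta_i|\le c_4h$ and $\|y-y_i\|_\infty\le h\sqrt s/8$. We may assume that $c_4\le1/8$. On $S_i$ we have $b_i=1$ and $\sigma_i\psi\ge c_4h^2(1-1/\pi)$, so that $\sigma_i(g_1-g_0)\ge ch^2$. Also $\sum_i|S_i|\asymp s$.

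Changing $\sigma_i$ changes $e^{\ell_1/2}$ by at most $Ch^2$ on one cell. Normalization increases $L_2$ distances by at most a constant factor. The squared Hellinger distance between neighbors is therefore at most $Ch^4\,h^ds^{(d+1)/2}\le C/n$. Now \eqref{assouad} gives the lower bound $ch^2s\asymp r_n(\alpha)$.

\emph{Lower bound for $\cP_\nu(\infty,\gamma)$ and for $\alpha>1$.} We use the classical cap construction (see, for example, \cite{KS,KDR}). The ball $B$ has $J\asymp n^{(d-1)/(d+1)}$ disjoint caps $S_i$ of volume $1/n$. Let Population 1 be uniform on the convex set obtained from $B$ by removing the caps with $\sigma_i=-1$. Let Population 0 be uniform on $RB$, and take equal priors. Choose $R$ so that $R^d/(R^d+1)\ge1/2+\gamma$. Then $|\eta-1/2|\ge\gamma$, and $\sigma_i(g_1-g_0)\ge c$ on $S_i$. Neighbors differ by $O(1/n)$ in total variation, and hence in squared Hellinger distance. So \eqref{assouad} gives $cJ/n\asymp n^{-2/(d+1)}$. With $\gamma=1/4$, these distributions satisfy \eqref{margin} for $A\ge4^\alpha$.

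\emph{Upper bounds.} In view of Theorem~\ref{upper}, only the case $1<\alpha<\infty$ remains. Let $\Omega_j$ be the interior of $\{f_j>0\}$. On the convex open set $\Omega_0\cap\Omega_1$, the function $\eta$ is locally Lipschitz. If $\eta-1/2$ took both signs there, it would vanish on every segment of a thin tube of parallel segments. This would give $P[|\eta(X)-1/2|\le t]\ge bt$ for some $b>0$ and all small $t$, contradicting $\alpha>1$. So $\eta-1/2$ does not change sign on $\Omega_0\cap\Omega_1$.

Let $G_j$ be the convex hull of the $N_j$ observations from Population $j$ in the first half of the training sample. On $G=G_0\cap G_1$, predict the majority label among the observations of the second half that fall in $G$. Elsewhere, predict $\I[x\in G_1]$.

Outside $G$, the excess risk is at most $\sum_j\E\int g_j\,\I[x\notin G_j]$. By Lemma~\ref{pilot}, given $N_j$, a point of depth $p$ in Population $j$ lies outside $G_j$ with probability at most $Ce^{-cN_jp}$. By Lemma~\ref{wet} and Jensen's inequality, the sum is at most $C\sum_j\pi_j\E[(N_j+1)^{-2/(d+1)}]\le Cn^{-2/(d+1)}$.

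Almost surely $G\subset\Omega_0\cap\Omega_1$, so that $\Delta:=\int_G|g_1-g_0|=|\int_G(g_1-g_0)|$. Let $q=\int_G(g_0+g_1)$. By \eqref{margin}, $\Delta\ge2t(q-At^\alpha)$ for every $t>0$, which gives $q\le C\Delta^{\alpha/(1+\alpha)}$. By Bernstein's inequality, the vote is wrong with conditional probability at most $e^{-cn\Delta^2/q}$. The contribution of $G$ is thus at most
\[
\sup_{\Delta>0}\Delta\exp\bigl(-cn\Delta^{(2+\alpha)/(1+\alpha)}\bigr)\le Cn^{-(1+\alpha)/(2+\alpha)}\le Cn^{-2/3}\le Cn^{-2/(d+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{round}]
Under every $Q_\gamma$, the density of $X$ on $2B$ lies between two positive constants. In this proof, $c$ and $C$ depend only on $d$.

(i) Let $1-n^{-1/d}\le\|x\|\le1$. For a constant $R\ge4$, consider the radii $r_i=2^iRn^{-1/d}$, $i\ge0$, that do not exceed $1$. The ball $x+r_iB$ contains a ball of radius $r_i/4$ that lies in $2B\setminus B$. By Chebyshev's inequality, except with probability $C\sum_i(nr_i^d)^{-1}\le CR^{-d}$, the following two statements hold for all $i$:
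\begin{itemize}
\item $x+r_iB$ contains at least $cnr_i^d$ observations outside $B$;
\item $x+2\Lambda r_iB$ contains at most $C\Lambda^dnr_i^d$ observations.
\end{itemize}
Choose $R$ so that the exceptional probability is at most $1/4$. With probability at least $1/2$, these statements hold and $x+rB\subset\mathcal N(x)\subset x+\Lambda rB$ for some $r$. Condition on such $X_1,\dots,X_n$.

If $r<r_0$, there are at most $C(\Lambda R)^d$ voters. Independently, each has label $0$ with probability at least $1/4$.

If $r\ge r_0$, compare $r$ with the largest $r_i\le r$, and bound the number of voters by $n$ when $r>1$. This shows that a fraction at least $\theta=c\Lambda^{-d}$ of the voters lie outside $B$, where all labels are $0$. For $\gamma\le\gamma_0:=\theta/4$, the expected proportion of labels $1$ is at most $(1/2+\gamma)(1-\theta)\le(1-\theta/2)/2$. By Markov's inequality, label $0$ has a strict majority with probability at least $\theta/2$.

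In both cases $P[\phi(x)\ne\phi_*(x)]$ is bounded below, uniformly in $x$ and in large $n$. Integrating \eqref{excess} over the shell of such $x$ proves (i).

(ii) Euclidean neighborhoods are balls. The standardized and Mahalanobis depth neighborhoods are ellipsoids centered at $x$. Their shape matrices are the sample covariance matrix and $n^{-1}\sum_i(X_i-x)(X_i-x)'$. These converge to $\varsigma^2I$ and $\varsigma^2I+xx'$, uniformly in $x\in B$, where $c\le\varsigma^2\le C$.

For halfspace depth, let $q_j(u)$ be the $j$th smallest of the $|u'(X_i-x)|$, for a unit vector $u$. If $s>0$, the symmetrized sample gives the halfspace $\{y:u'(y-x)\ge s\}$ the mass $\#\{i:|u'(X_i-x)|\ge s\}/(2n)$. So every neighborhood used in \cite{PV} has the form
\[
\{y:|u'(y-x)|\le q_j(u)\text{ for all }u\}
\]
for some $j\le n$. It lies between the balls centered at $x$ with radii $\min_uq_j(u)$ and $\max_uq_j(u)$.

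A slab centered at $x\in B$ with half-width $s\le3$ has probability between $cs$ and $Cs$. By the relative deviation inequalities for Vapnik--Chervonenkis classes \cite[Section 5]{BBL}, with probability tending to one, the empirical and true probabilities of every slab are each at most twice the other plus $C(\log n)/n$. On this event, $q_j(u)\asymp j/n$ for all $u$ and all $j\ge C\log n$. For smaller $j$, the neighborhood lies in a ball of radius $O((\log n)/n)$ centered at $x$. Since $d\ge2$, this ball contains no observation with probability tending to one, uniformly in $x$, so such a $j$ is not used.
\end{proof}

\end{document}
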